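# Additive Schwarz versus arbitrary local preconditioners: the role of local SPSD splittings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two-level additive Schwarz with arbitrary preconditioners of the form "sparse plus low rank." Suppose first that the symmetric positive definite (SPD) matrix $A$ is spectrally equivalent to a sum of local symmetric positive semidefinite (SPSD) matrices. Then any such preconditioner, with rank $K$ and energy-norm condition number $\kappa_0$, yields a coarse space of dimension $O(K)$ for which additive Schwarz has condition number $O(\kappa_0^2)$. The subdomains are enlarged by the pattern of the sparse part, the constants depend only on the coloring and equivalence constants, and the exponent 2 is optimal. Without a splitting the comparison can fail completely. For every $\delta\in(0,1)$ we construct SPD matrices of arbitrarily large order $n$ such that $A$ and $A^{-1}$ both have boundedly many nonzeros per row and one-level restricted additive Schwarz is an exact solver. Yet every additive method with SPSD local solvers on at most $c(\delta)n$ unknowns each, and an SPSD coarse term of rank below $(1-\delta)n$, has a condition number exceeding any number prescribed in advance. For Cartesian decompositions of a grid, and competing methods that contract in the energy norm, the absence of a splitting costs at most a number of coarse vectors proportional to the size of the cross-point regions. This order is attained.

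**Key words.** preconditioners, domain decomposition, coarse spaces, SPSD splitting, restricted additive Schwarz, lower bounds

**AMS subject classifications.** 65F08, 65F10, 65N55

## 1. Introduction

Large sparse SPD systems $Au=f$, with $A\in\mathbb R^{n\times n}$, are usually solved by preconditioned Krylov methods. Many parallel preconditioners approximate $A^{-1}$ by a matrix

$$B+F, \tag{1.1}$$

where $B$ couples only nearby unknowns and $F$ has low rank. In two-level additive Schwarz [18], $B$ is a sum of subdomain inverses and $F$ is a coarse solve. Restricted additive Schwarz (RAS) [9], optimized Schwarz methods, sparse approximate inverses, and their deflated versions also have the form (1.1).

The GenEO method [17] builds a robust coarse space for additive Schwarz from local Neumann matrices. Al Daas and Grigori [1] isolated the algebraic property behind this construction, the *local SPSD splitting*, and used it to study how many coarse vectors a prescribed condition number requires. Splittings have since been constructed for normal equations [5], diagonally dominant matrices [4], and general SPD matrices [2, 3]. A different algebraic approach is taken in [10]. Krzysik, Southworth, and Wimmer [12] show that exact splittings are equivalent to local Gram representations, and ask when these should be expected to exist.

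This work does not say whether the number of coarse vectors is a property of $A$ or an artifact of additive Schwarz. The usual explanation of coarse spaces suggests the former: a local operator cannot transport information across the domain; see [1, section 1] and [16]. If this explanation were complete, no choice of $B$ in (1.1) could save much of the coarse space. We show that this conclusion holds in the presence of a suitable local SPSD splitting and is false in general.

The paper is organized as follows. Section 2 collects auxiliary results. In section 3 we assume that $A\preceq\sum_i\tilde A_i\preceq k_mA$ with local SPSD matrices $\tilde A_i$. This holds for every matrix assembled from SPSD element matrices, whatever the equation or its coefficients. Theorem 3.3 converts any preconditioner (1.1), with $\operatorname{rank}F=K$ and energy-norm condition number $\kappa_0$, into a coarse space $\mathcal S$ such that

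$$\dim\mathcal S\le(k_c+1)K,\qquad \kappa(M_{\mathcal S}^{-1}A)\le(k_c+1)(1+2k_ck_m\kappa_0^2).$$

Here $M_{\mathcal S}^{-1}$ is two-level additive Schwarz on subdomains enlarged by the pattern of $B$, and $k_c$ is their coloring constant.

Sections 4 and 5 lead to our main result, Theorem 5.5. It gives sparse SPD matrices whose inverses are equally sparse, so that no information has to travel. Nevertheless, additive Schwarz with subdomains of any size up to $cn$ needs a coarse space of dimension at least $(1-\delta)n$. The same holds for multiplicative subspace correction [19] with convergent local solvers. The subdomains and the coarse space may be chosen with full knowledge of $A$, and the coarse vectors may be dense. This differs from the lower bound of [20] for multiscale spaces, which restricts the information available to the construction. A companion matrix shows that the exponent of $\kappa_0$ above is optimal. To our knowledge, no such separation between Schwarz methods and general local preconditioners was known.

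In section 6 we consider arbitrary SPD stencils of range $r$ on a grid, with subdomains of width $H$ and overlap $r$. Additive Schwarz then matches every energy-norm contraction built on the same subdomains, at the price of $O(nr^2/H^2)$ extra coarse vectors. This order is sharp in dimension two and higher.

Two ingredients come from other fields. The $2\times2$ polynomial matrix of section 4 is a real version of Parimala's counterexample to the quadratic analogue of Serre's conjecture [15], which rests on a module of Ojanguren and Sridharan [14]. The graphs of section 5 are those of the quantum codes of Lin and Hsieh [13], whose existence was proved in [11].

**Notation.** We write $\langle u,v\rangle_A=u^\top Av$ and use $\|\cdot\|_A$ for the associated vector and operator norms. The Euclidean norm is $\|\cdot\|$, and $\preceq$ is the semidefinite order. For invertible $T$ we set $\kappa_A(T)=\|T\|_A\|T^{-1}\|_A$. If $T=M^{-1}A$ with $M$ SPD, this is the spectral condition number $\kappa(M^{-1}A)$. A matrix is *supported* in a set if all its rows and columns outside that set vanish.

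The overlapping subdomains $\mathcal N_1,\dots,\mathcal N_N$ are nonempty and cover $\{1,\dots,n\}$. The restriction to $\mathcal N_i$ is $R_i$, the space of vectors supported in $\mathcal N_i$ is $V_i$, and $A_i=R_iAR_i^\top$. The subdomains are colored with $k_c$ colors so that spaces $V_i$ of the same color are $A$-orthogonal.

## 2. Background

### 2.1. One- and two-level Schwarz preconditioners

The $A$-orthogonal projection on $V_i$ is $P_i=R_i^\top A_i^{-1}R_iA$. Let $P_0$ be the $A$-orthogonal projection on a coarse space $\mathcal S$. Two-level additive Schwarz is defined by $M_{\mathcal S}^{-1}A=\sum_{i=0}^NP_i$. The coloring gives $\sum_{i\ge1}\|P_iu\|_A^2\le k_c\|u\|_A^2$, and hence

$$\langle M_{\mathcal S}^{-1}Au,u\rangle_A=\sum_{i=0}^N\|P_iu\|_A^2\le(k_c+1)\|u\|_A^2. \tag{2.1}$$

**Lemma 2.1.** *Let $\gamma>0$. If $\sum_{i\ge1}\|P_iv\|_A^2\ge\gamma\|v\|_A^2$ for all $v\perp_A\mathcal S$, then $\kappa(M_{\mathcal S}^{-1}A)\le(k_c+1)(1+2k_c/\gamma)$.*

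*Proof.* For $v=u-P_0u$ the hypothesis gives

$$\gamma\|v\|_A^2\le2\sum_{i\ge1}\|P_iu\|_A^2+2k_c\|P_0u\|_A^2.$$

Thus $\|u\|_A^2=\|v\|_A^2+\|P_0u\|_A^2\le(1+2k_c/\gamma)\sum_{i\ge0}\|P_iu\|_A^2$. We conclude with (2.1). ∎

Given diagonal matrices $D_i$ with $\sum_iR_i^\top D_iR_i=I$, one-level RAS is $M_{RAS}^{-1}=\sum_iR_i^\top D_iA_i^{-1}R_i$.

**Lemma 2.2.** *Suppose that column $j$ of $A^{-1}$ lies in $V_i$ whenever $(R_i^\top D_iR_i)_{jj}\ne0$. Then $M_{RAS}^{-1}=A^{-1}$.*

*Proof.* Such a column is fixed by $P_i$. The symmetric matrices $R_i^\top A_i^{-1}R_i$ and $A^{-1}$ therefore agree in column $j$, and hence in row $j$. It follows that $M_{RAS}^{-1}=\sum_iR_i^\top D_iR_iA^{-1}=A^{-1}$. ∎

### 2.2. Hidden subspaces

A subspace $\mathcal W$ is *$\theta$-hidden* from a set of vectors $\mathcal L$, with respect to $A$, if

$$|\langle u,w\rangle_A|\le\theta\|u\|_A\|w\|_A\qquad\forall u\in\mathcal L,\ w\in\mathcal W.$$

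**Lemma 2.3.** *Let $\mathcal W$ be $\theta$-hidden from $\mathcal L$.*

1. *Let $M^{-1}=G_0+\sum_jg_jg_j^\top$ be SPD, where $g_j\in\mathcal L$ and $G_0$ is SPSD of rank less than $\dim\mathcal W$. Then $\kappa(M^{-1}A)\ge1/(n\theta^2)$.*
2. *If $\dim\mathcal S<\dim\mathcal W$, there is $e_0\ne0$ with the following property. Every sequence with $\|e_k\|_A\le\|e_0\|_A$ and $e_k-e_{k-1}\in\mathcal L\cup\mathcal S$ for all $k\ge1$ satisfies $\|e_k\|_A\ge(1-2k\theta)\|e_0\|_A$.*

*Proof.* For the first claim, choose $w\in\mathcal W$ with $\|w\|_A=1$ and $G_0Aw=0$. The extreme eigenvalues of $M^{-1}A$ satisfy

$$\lambda_{\min}\le\sum_j\langle g_j,w\rangle_A^2\le\theta^2\sum_j\|g_j\|_A^2\le\theta^2\operatorname{tr}(M^{-1}A)\le n\theta^2\lambda_{\max}.$$

For the second, choose a nonzero $e_0\in\mathcal W$ that is $A$-orthogonal to $\mathcal S$. Each step changes $\langle e_k,e_0\rangle_A$ by at most $2\theta\|e_0\|_A^2$. ∎

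An SPSD matrix supported in a set is a sum of terms $gg^\top$ with $g$ supported in that set. The first claim therefore covers arbitrary SPSD local solvers.

## 3. Matrices with a complete local SPSD splitting

In this section we show that a splitting allows additive Schwarz to imitate any preconditioner of the form (1.1).

**Definition 3.1.** *SPSD matrices $\tilde A_1,\dots,\tilde A_N$, supported in sets $\omega_1,\dots,\omega_N$, form a complete splitting of $A$ with constant $k_m$ if*

$$A\preceq\sum_{i=1}^N\tilde A_i\preceq k_mA.$$

The upper bound is [1, (3.10)]. We add the lower bound and, unlike [1], prescribe no entries of $\tilde A_i$. If $A$ is assembled from SPSD element matrices, the Neumann matrices of a nonoverlapping partition of the elements form a complete splitting with $k_m=1$. Grouping the rows of a sparse Gram factor has the same effect.

**Lemma 3.2.** *Let $G_i$ be SPSD and supported in $\mathcal N_i$, and let $G=\sum_{i\ge1}G_i$. Suppose that $0<\lambda_-\le\lambda_+$ and*

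$$\lambda_-\|u\|_A^2\le\langle GAu,u\rangle_A\le\lambda_+\|u\|_A^2$$

*for all $u$ that are $A$-orthogonal to a space $\mathcal S_0$ of dimension $K$. Let $Z_i\subset V_i$ be spanned by the eigenvectors of $G_iA$ with eigenvalue greater than $\lambda_+$, and let $\mathcal S=\mathcal S_0+\sum_iZ_i$. Then $\dim\mathcal S\le(k_c+1)K$, and*

$$\sum_{i\ge1}\|P_iu\|_A^2\ge\frac{\lambda_-}{\lambda_+}\|u\|_A^2\qquad\forall u\perp_A\mathcal S.$$

*Proof.* The operator $G_iA$ is $A$-self-adjoint with range in $V_i$, so $G_iA=P_iG_iAP_i$. Let $\mathcal I$ be a color class and let $z=\sum_{i\in\mathcal I}z_i\ne0$ with $z_i\in Z_i$. Then $P_iz=z_i$ for $i\in\mathcal I$, and

$$\langle GAz,z\rangle_A\ge\sum_{i\in\mathcal I}\langle G_iAz_i,z_i\rangle_A>\lambda_+\|z\|_A^2.$$

Hence $z$ is not $A$-orthogonal to $\mathcal S_0$. This gives $\sum_{i\in\mathcal I}\dim Z_i\le K$, and the bound on $\dim\mathcal S$ follows.

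If $u\perp_A\mathcal S$, then $P_iu\perp_AZ_i$, so $\langle G_iAu,u\rangle_A\le\lambda_+\|P_iu\|_A^2$. We sum over $i$ and use the lower bound in the hypothesis. ∎

**Theorem 3.3.** *Let $A$ have a complete splitting with supports $\omega_i$ and constant $k_m$. Let $B+F$ be any invertible matrix, with $\operatorname{rank}F=K$, and set $\kappa_0=\kappa_A((B+F)A)$. Suppose that*

$$\mathcal N_i\supset\omega_i\cup\{l:\ B_{jl}\ne0\text{ for some }j\in\omega_i\},\qquad i=1,\dots,N.$$

*Then there are spaces $Z_i\subset V_i$ such that $\mathcal S=\operatorname{range}(F^\top)+\sum_iZ_i$ satisfies*

$$\dim\mathcal S\le(k_c+1)K,\qquad\kappa(M_{\mathcal S}^{-1}A)\le(k_c+1)(1+2k_ck_m\kappa_0^2).$$

*Proof.* Scale $B$ and $F$ so that $\|(B+F)A\|_A=1$. The matrices

$$G_i=B^\top\tilde A_iB$$

are SPSD and supported in $\mathcal N_i$. If $u\perp_A\operatorname{range}(F^\top)$, then $FAu=0$, and $v=BAu$ satisfies $\kappa_0^{-1}\|u\|_A\le\|v\|_A\le\|u\|_A$. Moreover,

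$$\|v\|_A^2\le\sum_iv^\top\tilde A_iv=\langle GAu,u\rangle_A\le k_m\|v\|_A^2.$$

Lemma 3.2 applies with $\lambda_-=\kappa_0^{-2}$ and $\lambda_+=k_m$. Lemma 2.1 completes the proof. ∎

The proof uses neither a partition of unity nor any symmetry of $B$. It also shows that the one-level operator $\sum_{i\ge1}P_i$ has at most $(k_c+1)K$ eigenvalues below $1/(k_m\kappa_0^2)$. Counting these eigenvalues thus bounds from below the rank required by *every* first level with the given pattern.

*Remark 3.4.* There is a converse for $K=0$. If one-level additive Schwarz has smallest eigenvalue $\lambda$ and condition number $\kappa$, then the matrices $AP_i/\lambda$ form a complete splitting with $k_m=\kappa$. The matrix $AP_i$ is the lower bound splitting [1, (4.5)] with interior set $\mathcal N_i$. For bounded $k_c$, and up to enlargement of the subdomains, one-level additive Schwarz is therefore well conditioned exactly when $A$ has both a good local preconditioner and a complete splitting with moderate $k_m$. We show next that the first condition does not imply the second.

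## 4. Sparse SPD matrices with sparse inverses

### 4.1. The construction

Let $\mathcal V$ be a finite set of nodes, and let $X,Y$ be commuting real skew-symmetric matrices on $\mathbb R^{\mathcal V}$. For $t\ge1$ put

$$x=tX,\qquad y=tY,\qquad m=1-y^2,$$

where scalars stand for multiples of the identity. We define a matrix with two unknowns per node by

$$A=A(x,y)=\begin{pmatrix}m^2&-y\big(2+(1-x)m\big)\\ y\big(2+(1+x)m\big)&4-y^2(1-x^2)\end{pmatrix}. \tag{4.1}$$

We also need the matrices

$$E_1=\begin{pmatrix}m&-y(1-x)\\ ym&2-y^2(1-x)\end{pmatrix},\qquad E_2=\begin{pmatrix}2y&2(1-x)\\-(1+x)m-2y^2&-y(1-x)^2\end{pmatrix},$$

$$\sigma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\sigma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J=\sigma_1\sigma_2=-\sigma_2\sigma_1.$$

Operators on $\mathbb R^{\mathcal V}$ act componentwise on vectors with several components.

**Lemma 4.1.** *The matrix $A$ is SPD, and its blocks $A_{kl}$ satisfy*

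$$4A^{-1}=\begin{pmatrix}A_{22}&-A_{12}\\-A_{21}&A_{11}\end{pmatrix}=JA(-x,-y)J^\top. \tag{4.2}$$

*In particular, $A$ and $A^{-1}$ couple the same pairs of nodes. Moreover,*

$$(x+\sigma_1)E_1+(y+\sigma_2)E_2=0, \tag{4.3}$$

$$\hat A:=E_1^\top E_1+E_2^\top E_2=(2-x^2-y^2)A. \tag{4.4}$$

*Proof.* All blocks commute, and transposing a block changes the signs of $x$ and $y$. Using $y^2=1-m$, we find

$$A_{11}A_{22}-A_{12}A_{21}=4m^2+4y^2(1+m)=4,$$

which gives (4.2). Direct multiplication gives (4.3) and $E_1^\top E_1=mA$. Since $m=1+y^\top y$ is SPD and commutes with $A$, the matrix $A$ is SPSD. Being invertible, it is SPD.

Finally, $(x+\sigma_1)^\top(x+\sigma_1)=1-x^2$ and $(y+\sigma_2)^\top(y+\sigma_2)=m$. Thus (4.3) implies $mE_2^\top E_2=(1-x^2)E_1^\top E_1$. Hence $E_2^\top E_2=(1-x^2)A$, and (4.4) follows. ∎

### 4.2. A subspace hidden from all local vectors

For $a=(a_1,a_2)$ and $\phi$, with $a_1,a_2,\phi\in\mathbb R^{\mathcal V}$, define

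$$\operatorname{div}a=Xa_1+Ya_2,\qquad\operatorname{curl}\phi=(Y\phi,-X\phi).$$

Then $\operatorname{div}\operatorname{curl}=0$. Fix a nonnegative, monotone, subadditive function $\operatorname{size}$ on the subsets of $\mathcal V$, such as cardinality. The size of a vector is the size of the set of nodes at which it has a nonzero component.

**Definition 4.2.** *Let $\Delta,\Lambda\ge1$. The pair $(X,Y)$ is $(s,\Delta,\Lambda)$-exact if the following conditions hold.*

1. *$\|X\|,\|Y\|\le\Delta$, and adding to a set its neighbors in the graphs of $X$ and $Y$ multiplies its size by at most $\Delta$.*
2. *For every $a$ with $\operatorname{size}(a)\le s$ there is $\phi$ such that*
$$\operatorname{size}(\phi)\le\Delta\operatorname{size}(a),\qquad\|\phi\|\le\Lambda\|a\|,\qquad\|a-\operatorname{curl}\phi\|\le\Lambda\|\operatorname{div}a\|.$$

**Proposition 4.3.** *Let $(X,Y)$ be $(s,\Delta,\Lambda)$-exact, and let $\mathcal W=(\ker X\cap\ker Y)^2$. Then $\mathcal W$ is hidden from the vectors of size at most $s/(3\Delta^5)$, with*

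$$\theta=36\Lambda^2/t^2\ \text{ for }\hat A,\qquad\theta=72\Delta\Lambda^2/t\ \text{ for }A\text{ and for }A^{-1}.$$

*Proof.* Put $\varepsilon=1/t$. Define $\operatorname{div}_\varepsilon$ and $\operatorname{curl}_\varepsilon$ by replacing $X,Y$ with $X+\varepsilon\sigma_1$ and $Y+\varepsilon\sigma_2$, so that $a_1,a_2,\phi$ now have two components each. These operators differ from $\operatorname{div}$ and $\operatorname{curl}$ by operators of norm $\sqrt2\,\varepsilon\le2\varepsilon$, and

$$\operatorname{div}_\varepsilon\operatorname{curl}_\varepsilon=2\varepsilon^2J. \tag{4.5}$$

We apply condition 2 to each component separately, which doubles the bound on $\operatorname{size}(\phi)$.

Let $\operatorname{size}(u)\le s/(3\Delta^5)$, normalized so that $\|u\|_{\hat A}=1$. Set $a=(E_1u,E_2u)$. Then $\|a\|=1$, and $\operatorname{div}_\varepsilon a=0$ by (4.3). Also $\operatorname{size}(a)\le\Delta^3\operatorname{size}(u)$, because $E_1$ and $E_2$ have degree three.

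Since $\|\operatorname{div}a\|\le2\varepsilon$, exactness gives $\phi$ with $\|\phi\|\le\Lambda$ and $\|a-\operatorname{curl}\phi\|\le2\Lambda\varepsilon$. The remainder $a'=a-\operatorname{curl}_\varepsilon\phi$ satisfies

$$\|a'\|\le4\Lambda\varepsilon,\qquad\operatorname{size}(a')\le(1+2\Delta^2)\operatorname{size}(a)\le s.$$

By (4.5), $\operatorname{div}_\varepsilon a'=-2\varepsilon^2J\phi$, so $\|\operatorname{div}a'\|\le10\Lambda\varepsilon^2$. A second use of exactness gives $\phi'$ with $\|\phi'\|\le4\Lambda^2\varepsilon$ and $\|a'-\operatorname{curl}\phi'\|\le10\Lambda^2\varepsilon^2$. With $\Phi=\phi+\phi'$ we obtain

$$a=\operatorname{curl}_\varepsilon\Phi+a'',\qquad\|a''\|\le18\Lambda^2\varepsilon^2.$$

Let $\Pi$ be the orthogonal projection on $\ker X\cap\ker Y$. Skew-symmetry gives $\Pi X=\Pi Y=0$. Applying $\Pi$ to the identity $2\varepsilon^2J\Phi=-\operatorname{div}_\varepsilon a''$ yields $2\varepsilon^2\|\Pi\Phi\|\le\sqrt2\,\varepsilon\|a''\|$. Consequently,

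$$\|\Pi u\|_{\hat A}=\|\Pi a\|\le\sqrt2\,\varepsilon\|\Pi\Phi\|+\|a''\|\le2\|a''\|\le36\Lambda^2\varepsilon^2.$$

Since $\Pi$ commutes with $\hat A$ and $A$, it is the orthogonal projection on $\mathcal W$ in both energy inner products. This proves the claim for $\hat A$. The claim for $A$ follows from $A\preceq\hat A\preceq4t^2\Delta^2A$, a consequence of (4.4).

The pair $(-X,-Y)$ is exact with the same constants, and $J$ preserves both $\mathcal W$ and sizes. The claim for $A^{-1}$ therefore follows from (4.2). ∎

## 5. Failure of Schwarz methods without a splitting

In this section we present the main result. We need sparse $X,Y$ that have a large common kernel and are exact up to a size proportional to $|\mathcal V|$. Size means cardinality throughout the section.

### 5.1. Commuting expanders

Each edge of a graph gives two opposite arcs. An arc $e$ has tail $e^-$ and head $e^+$. For a set of vertices $U$, let $\operatorname{vol}(U)$ be the number of arcs with tail in $U$, and let $\operatorname{nb}(U)$ be the set of their heads. Parallel edges are allowed.

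The following statement is Conjecture 10 of [13]. It was proved by Hsieh, Lubotzky, Mohanty, Reiner, and Zhang [11, Theorem 2.2 and Appendix A].

**Theorem 5.1** ([11]). *There is a sequence of finite groups, with orders tending to infinity, with the following property. For every $\eta>0$ and every nonempty open interval $I\subset(0,1)$, there are two degrees with ratio in $I$ and constants $c,C>0$ such that every sufficiently large group $\mathcal G$ of the sequence acts freely, preserving the two sides, on a biregular bipartite graph with these degrees and at most $C|\mathcal G|$ vertices, in which*

$$|\operatorname{nb}(U)|\ge(1-\eta)\operatorname{vol}(U)\qquad\text{whenever }|U|\le c|\mathcal G|. \tag{5.1}$$

Fix $\delta\in(0,1)$ and put $\beta=8/\delta$. In the rest of this section, $c$ and $C$ denote positive constants that depend only on $\delta$.

We apply Theorem 5.1 twice, with $I=(1/\beta,2/\beta)$ and the same group. The two graphs have vertex sets $\mathcal V_1,\mathcal V_2$ and largest degrees $\Delta_1,\Delta_2$. Their expansion parameters are chosen successively as

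$$\eta_1=\frac1{48\beta^3},\qquad\eta_2=\frac{\eta_1}{\Delta_1}.$$

All degrees of graph $j$ lie in $[\Delta_j/\beta,\Delta_j]$.

Let $X_0$ and $Y_0$ be the adjacency matrices of the two graphs, with the rows of one side multiplied by $-1$. They are skew-symmetric. Form the balanced product [8, 13]

$$\mathcal V=(\mathcal V_1\times\mathcal V_2)/\mathcal G,$$

and identify $\mathbb R^{\mathcal V}$ with the functions on $\mathcal V_1\times\mathcal V_2$ that are invariant under the diagonal action. The restrictions $X$ of $X_0\otimes I$ and $Y$ of $I\otimes Y_0$ commute.

Since the actions are free, $X$ is a direct sum of copies of $X_0$, and $Y$ is a direct sum of copies of $Y_0$. Their graphs thus satisfy the inequality in (5.1), with $\eta_1$ and $\eta_2$ respectively, for all sets of at most $s_*$ nodes, where $s_*\ge c|\mathcal V|$.

The smaller side of each graph contains less than a fraction $2/\beta$ of its vertices. Hence $X$ and $Y$ have rank at most $4|\mathcal V|/\beta$, and

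$$\dim(\ker X\cap\ker Y)\ge(1-\delta)|\mathcal V|. \tag{5.2}$$

### 5.2. Local exactness

Lin and Hsieh [13, Lemma 12] prove a small-set property of this product over $\mathbb F_2$, with the same asymmetric choice of $\eta_1$ and $\eta_2$. We need a real version with norm estimates. The first lemma is the ordering argument of [6].

**Lemma 5.2.** *Let $f\ge0$ be a function on the vertices of a graph, and let $\mathcal T$ be a set of vertices. Suppose that $|\operatorname{nb}(U)\cap\mathcal T|\ge(1-\eta)\operatorname{vol}(U)$ for all $U\subset\operatorname{supp}f$. Then one can mark a set of arcs with distinct heads, all in $\mathcal T$, such that*

$$\sum_{e\text{ unmarked}}f(e^-)\le\eta\sum_ef(e^-).$$

*Moreover, every function $z$ on the arcs with $|z(e)|\le f(e^-)$ satisfies*

$$\|z\|_1\le\sum_{v\in\mathcal T}\Big|\sum_{e^+=v}z(e)\Big|+2\eta\sum_ef(e^-). \tag{5.3}$$

*Proof.* Order $\operatorname{supp}f$ by decreasing value. For each vertex of $\operatorname{nb}(\operatorname{supp}f)\cap\mathcal T$, mark one incoming arc whose tail comes first. An initial segment $U$ of the order contains the tails of exactly $|\operatorname{nb}(U)\cap\mathcal T|$ marked arcs, and so of at most $\eta\operatorname{vol}(U)$ unmarked arcs. The first claim follows because $f$ is a nonnegative combination of indicators of initial segments.

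For a marked arc $e$,

$$|z(e)|\le\Big|\sum_{e'^+=e^+}z(e')\Big|+\sum_{\substack{e'^+=e^+\\ e'\text{ unmarked}}}|z(e')|. \tag{5.4}$$

Summing over the marked arcs and adding the unmarked ones gives (5.3). ∎

Absolute values and inequalities of vectors and matrices are understood entrywise. Let $g\in\mathbb R^{\mathcal V}$ have size at most $s_*$. Apply the lemma to the graph of $X$ with $f=|g|$, $z(e)=g(e^-)$, and $\mathcal T=\mathcal V$. Then (5.3) gives

$$\|g\|_1\le\frac{2\beta}{\Delta_1}\|Xg\|_1. \tag{5.5}$$

We may instead sum (5.4) only over the marked arcs leaving a node $v$, add the unmarked arcs leaving $v$, and divide by the degree of $v$. As $v$ varies, each unmarked arc is counted at most twice. Hence

$$|g|\le\frac\beta{\Delta_1}|X|\,|Xg|+g',\qquad g'\ge0,\qquad\|g'\|_1\le2\beta\eta_1\|g\|_1. \tag{5.6}$$

**Lemma 5.3.** *Let $\operatorname{size}(a)\le s_*/(1+\Delta_1^2)$. There is $\psi$ of size at most $\Delta_1\operatorname{size}(a_2)$ such that*

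$$\|a_2+X\psi\|_1\le\tfrac16\|a_2\|_1+C\|\operatorname{div}a\|_1.$$

*Proof.* Put $\zeta=\operatorname{div}a$ and $h=(\beta/\Delta_1)|X|\,|a_2|$, so that $\|h\|_1\le\beta\|a_2\|_1$. We have $|Xa_1|\le|Y|\,|a_2|+|\zeta|$, and $|X|$ commutes with $|Y|$. Thus (5.6) and (5.5), applied to $a_1$, give

$$\big\|(|a_1|-|Y|h)_+\big\|_1\le2\beta\eta_1\|a_1\|_1+\beta\|\zeta\|_1\le\frac{4\beta^2\eta_1\Delta_2}{\Delta_1}\|a_2\|_1+C\|\zeta\|_1. \tag{5.7}$$

We now lift the problem to the arcs of the graph of $Y$. Define

$$(\iota g)(e)=g(e^-),\qquad(\pi z)(v)=\pm\sum_{e^+=v}z(e),\qquad(\mu z)(v)=\frac1{\deg v}\sum_{e^-=v}z(e),$$

with the signs chosen so that $Y=\pi\iota$. Then $\mu\iota=I$ and $\|\mu z\|_1\le(\beta/\Delta_2)\|z\|_1$.

An arc of this graph is an orbit of pairs formed by a vertex of $\mathcal V_1$ and an arc of the second graph. Therefore $X_0\otimes I$ also acts on arc functions, and we again call it $X$. The maps $\iota,\pi,\mu$ act only on the second factor, so they commute with $X$ and $|X|$.

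Since $(|Y|h)(v)=\sum_{e^+=v}h(e^-)$, we can choose an arc function $\tilde a$ with

$$|\tilde a|\le\iota h,\qquad|a_1-\pi\tilde a|=(|a_1|-|Y|h)_+.$$

Set $z=X\tilde a+\iota a_2$. Then $\pi z=\zeta-X(a_1-\pi\tilde a)$, and (5.7) yields

$$\|\pi z\|_1\le4\beta^2\eta_1\Delta_2\|a_2\|_1+C\|\zeta\|_1.$$

Furthermore $|z|\le\iota f$, where $f=|X|h+|a_2|$ has size at most $s_*$ and $\|f\|_1\le2\beta\Delta_1\|a_2\|_1$. Inequality (5.3) for the graph of $Y$, together with $\eta_2\Delta_1=\eta_1$, gives

$$\|z\|_1\le\|\pi z\|_1+2\eta_2\Delta_2\|f\|_1\le8\beta^2\eta_1\Delta_2\|a_2\|_1+C\|\zeta\|_1.$$

Take $\psi=\mu\tilde a$, which is supported in $\operatorname{supp}h$. Then $a_2+X\psi=\mu z$, and the result follows from $8\beta^3\eta_1=1/6$. ∎

**Proposition 5.4.** *The pair $(X,Y)$ is $(c|\mathcal V|,\,C,\,C|\mathcal V|^{1/2})$-exact.*

*Proof.* Condition 1 of Definition 4.2 follows from the degree bounds. For condition 2, let $S$ be the support of $a$, and assume that

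$$|S|\le\frac{s_*}{(6+5\Delta_2)(1+\Delta_1^2)}.$$

In this proof, neighbors and volumes refer to the graph of $X$.

Choose $T$ of largest cardinality subject to $|T|\le s_*$ and $|\operatorname{nb}(T)\setminus S|\le\frac34\operatorname{vol}(T)$. The empty set is admissible. Expansion gives $|S|\ge(\frac14-\eta_1)\operatorname{vol}(T)$. Hence $|T|\le\operatorname{vol}(T)\le5|S|$, and $S'=S\cup\operatorname{nb}(T)$ has at most $6|S|$ elements.

If $U$ is disjoint from $T$ and $|U|\le6\Delta_1|S|$, then $|T\cup U|\le s_*$. Maximality of $T$ gives $|\operatorname{nb}(U)\setminus S'|\ge\frac34\operatorname{vol}(U)$. By (5.3) with $\eta=1/4$ and $\mathcal T=\mathcal V\setminus S'$, every $g$ supported in such a set $U$ satisfies

$$\|Xg\|_1\le\sum_e|g(e^-)|\le2\big\|(Xg)|_{\mathcal V\setminus S'}\big\|_1. \tag{5.8}$$

Let $\phi$ minimize $\|a_2+X\phi\|_1$ among the vectors supported in $T$, and set

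$$b=a-\operatorname{curl}\phi=(a_1-Y\phi,\ a_2+X\phi).$$

Then $\operatorname{div}b=\operatorname{div}a=:\zeta$. The vector $b_2$ is supported in $S'$, and $\operatorname{size}(b)\le(6+5\Delta_2)|S|$.

Apply Lemma 5.3 to $b$. The resulting $\psi$ has size at most $6\Delta_1|S|$. Write $\psi=\psi_T+g$, where $\psi_T$ is supported in $T$ and $g$ vanishes on $T$. Outside $S'$ we have $b_2+X\psi=Xg$, so (5.8) gives $\|Xg\|_1\le2\|b_2+X\psi\|_1$. By the minimality of $\phi$,

$$\|b_2\|_1\le\|b_2+X\psi_T\|_1\le3\|b_2+X\psi\|_1\le\tfrac12\|b_2\|_1+C\|\zeta\|_1.$$

Thus $\|b_2\|_1\le C\|\zeta\|_1$. Since $Xb_1=\zeta-Yb_2$, inequality (5.5) gives $\|b_1\|_1\le C\|\zeta\|_1$.

Minimality also gives $\|X\phi\|_1\le2\|a_2\|_1$, and then $\|\phi\|_1\le C\|a_2\|_1$ by (5.5). Finally, $\operatorname{size}(\phi)\le5|S|$. Passing to Euclidean norms costs a factor $|\mathcal V|^{1/2}$. ∎

### 5.3. The main result

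**Theorem 5.5.** *For every $\delta\in(0,1)$ there are $c,C>0$ and infinitely many $n$ such that, for every integer $t\ge1$, some SPD integer matrix $A$ of order $n$, with two unknowns per node, has the following properties.*

1. *Both $A$ and $A^{-1}$ have at most $C$ nonzeros per row, and $\kappa(A)\le Ct^8$. For every partition of the nodes, one-level RAS with one layer of overlapping nodes and the associated Boolean partition of unity equals $A^{-1}$.*

2. *Let $M^{-1}=G_0+\sum_{i\ge1}G_i$ be SPD, with all terms SPSD. If $\operatorname{rank}G_0<(1-\delta)n$ and each other term is supported on at most $cn$ unknowns, then*
$$\kappa(M^{-1}A)\ge c\,t^2/n^3.$$

3. *Let $\dim\mathcal S<(1-\delta)n$. Consider any iteration that never increases the $A$-norm of the error and, at each step, either changes at most $cn$ unknowns or adds a vector of $\mathcal S$. For some initial error depending only on $A$ and $\mathcal S$, it needs at least $ct/n$ steps to halve that norm.*

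4. *Statement 2 also holds with $A^{-1}$ in place of $A$. In particular, every complete splitting of $A$ with supports of at most $cn$ unknowns has $k_m\ge ct^2/n^3$.*

*Proof.* Take (4.1) with the pair $(X,Y)$ of subsection 5.1, so that $n=2|\mathcal V|$. The blocks of $A$ and $4A^{-1}$ are integer polynomials of degree at most four in $tX$ and $tY$. Statement 1 follows from Lemmas 4.1 and 2.2.

By (5.2), $\dim\mathcal W\ge(1-\delta)n$. By Propositions 4.3 and 5.4, $\mathcal W$ is $(Cn/t)$-hidden from all vectors with at most $cn$ nonzeros, with respect to both $A$ and $A^{-1}$. Lemma 2.3 gives statements 2 and 3 and the first part of statement 4. A complete splitting satisfies $\kappa\big((\sum_i\tilde A_i)A^{-1}\big)\le k_m$, which gives the last claim. ∎

Taking $t$ to be a large fixed power of $n$ makes these lower bounds exceed any given power of $n$, while the entries of $A$ have only $O(\log n)$ bits.

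Statement 3 covers multiplicative Schwarz with adaptively chosen subdomains. It also covers Galerkin multigrid with Gauss–Seidel smoothing, unless the basis vectors with more than $cn$ nonzeros span a space of dimension at least $(1-\delta)n$.

Statements 2 and 4 also apply to factored approximations. If $LL^\top$ approximates $A^{-1}$ or $A$ with relative condition number below $ct^2/n^3$, then at least $(1-\delta)n$ columns of $L$ have more than $cn$ nonzeros, even if $L$ is rectangular.

*Remark 5.6.* Balancing methods can lead to a symmetric $G_0$ that is not SPSD. Suppose that the other terms $G_i$ are SPSD and supported in subdomains $\mathcal N_i$ of at most $cn$ unknowns, and that $(k_c+1)\operatorname{rank}G_0<(1-\delta)n$. Apply Lemma 3.2 with $\mathcal S_0=\operatorname{range}(G_0)$, and take $w\in\mathcal W$ with $\|w\|_A=1$ and $w\perp_A\mathcal S$. Then

$$1/\kappa(M^{-1}A)\le\sum_{i\ge1}\|P_iw\|_A^2\le N(Cn/t)^2.$$

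Since $N\le k_cn$, we obtain $\kappa(M^{-1}A)\ge ct^2/(k_cn^3)$.

**Corollary 5.7.** *The condition number bound in Theorem 3.3 cannot be replaced by $C(k_c,k_m)\kappa_0^p$ with $p<2$, even when $K=0$, $k_m=1$, and $B$ is SPD.*

*Proof.* Consider the matrix $\hat A$ of (4.4). The rows of $E_1$ and $E_2$ give a complete splitting of $\hat A$ with $k_m=1$ and supports of bounded size. For $B=A^{-1}$ we have $B\hat A=2-x^2-y^2$, so $\kappa_0\le Ct^2$.

The subdomains in Theorem 3.3 can be chosen of bounded size and independently of $t$. For large $n$, Proposition 4.3 and Lemma 2.3 show that additive Schwarz for $\hat A$ has condition number at least $ct^4/n^3$. Fix $n$ and let $t\to\infty$. ∎

## 6. Grids and the cost of cross points

On a grid, the loss caused by the absence of a splitting is limited. In this section we determine its order.

### 6.1. Upper bound

We use a two-coloring with the corners removed, as in the bound of Bravyi, Poulin, and Terhal for local quantum codes [7].

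**Lemma 6.1.** *Divide the subdomains into black and white ones. Let $\Xi$ be a set of unknowns such that, within each class, the sets $\mathcal N_i\setminus\Xi$ are disjoint and not coupled by $A$. Let $B=\sum_iR_i^\top B_iR_i$ with arbitrary matrices $B_i$, let $\operatorname{rank}F=K$, and suppose that*

$$\|I-(B+F)A\|_A\le\rho<1. \tag{6.1}$$

*Then some coarse space $\mathcal S$ of dimension at most $K+2|\Xi|$ satisfies*

$$\kappa(M_{\mathcal S}^{-1}A)\le\frac{3(k_c+1)}{1-\rho^2}.$$

*Proof.* Let $\Gamma$ be the complement of the union of the black sets $\mathcal N_i\setminus\Xi$, and define $\Gamma'$ likewise from the white sets. Let $P$ and $P'$ be the $A$-orthogonal projections on the vectors vanishing on $\Gamma$ and on $\Gamma'$, respectively. The hypothesis on $\Xi$ gives

$$\|Pu\|_A^2+\|P'u\|_A^2\le\sum_{i\ge1}\|P_iu\|_A^2. \tag{6.2}$$

Define

$$\mathcal S=\{(I-P)(B+F)^\top z:\ \operatorname{supp}z\subset\Gamma'\}.$$

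The kernel of $I-P$ consists of the vectors vanishing on $\Gamma$. Hence $\dim\mathcal S$ is the rank of the submatrix of $B+F$ with rows in $\Gamma'$ and columns in $\Gamma$. In this submatrix the black terms have nonzero columns only in $\Xi$, and the white terms have nonzero rows only in $\Xi$. Thus $\dim\mathcal S\le K+2|\Xi|$.

Since $\mathcal S\subset\operatorname{range}(I-P)$, every $u$ has an $A$-orthogonal decomposition $u=Pu+P_0u+h$. For $z$ supported in $\Gamma'$,

$$z^\top(B+F)Ah=\langle(I-P)(B+F)^\top z,h\rangle_A=0.$$

So $(B+F)Ah$ lies in the range of $P'$, and (6.1) gives $\|h-P'h\|_A\le\rho\|h\|_A$. Therefore

$$(1-\rho^2)\|h\|_A^2\le\|P'h\|_A^2\le2\big(\|P'u\|_A^2+\|Pu\|_A^2+\|P_0u\|_A^2\big).$$

With (6.2) this yields $(1-\rho^2)\|u\|_A^2\le3\sum_{i\ge0}\|P_iu\|_A^2$. We conclude with (2.1). ∎

If $B+F$ is SPD and $\kappa((B+F)A)=\kappa_0$, a scalar multiple of it satisfies (6.1) with $1/(1-\rho^2)\le\kappa_0$.

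Now let the nodes be $\{0,\dots,L-1\}^d$, with the same number of unknowns at each node. A matrix has *range* $r$ if it couples only nodes at distance at most $r$ in the maximum norm. Let $r\ge1$ be an integer, let $H\ge2r$ divide $L$, and take as subdomains the intersections of the grid with the cubes

$$Hj+[0,H+r)^d,\qquad j\in\{0,\dots,L/H-1\}^d. \tag{6.3}$$

Every set of nodes of diameter at most $r$ lies in a subdomain. In particular, every matrix of range $r$ has the form required of $B$ in Lemma 6.1.

**Theorem 6.2.** *Let $A$ be any SPD matrix of range $r$. Let $B$ be a sum of arbitrary matrices supported in the subdomains (6.3), let $\operatorname{rank}F=K$, and assume (6.1). Then there is a coarse space $\mathcal S$ with*

$$\dim\mathcal S\le K+9d(d-1)\frac{r^2}{H^2}\,n,\qquad\kappa(M_{\mathcal S}^{-1}A)\le\frac{3(2^d+1)}{1-\rho^2}.$$

*Proof.* Suppose that nodes of subdomains $j$ and $j'$ are within distance $r$. Then $|j_k-j'_k|\le1$ for all $k$, so we can take $k_c\le2^d$. Whenever $j_k\ne j'_k$, both nodes have their $k$th coordinate in $H\mathbb Z+[-r,2r)$.

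Color the subdomains black and white by the parity of $j_1+\dots+j_d$. If the indices $j\ne j'$ above have the same color, they differ in at least two coordinates. We can therefore let $\Xi$ consist of the unknowns at nodes with at least two coordinates in $H\mathbb Z+[-r,2r)$. Then $|\Xi|\le\binom d2(3r/H)^2n$, and Lemma 6.1 applies. ∎

### 6.2. Lower bound

The extra term in Theorem 6.2 vanishes for $d=1$. For $d\ge2$ its order cannot be improved, whatever condition number is tolerated.

**Theorem 6.3.** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $r\ge16$, and $H\ge2r$, let $L\ge10^4H$ be a multiple of $H$, and let $\kappa\ge1$. Then there is an SPD matrix $A$, with two unknowns per node, such that:*

1. *$A$ and $A^{-1}$ have range $r$, and one-level RAS on (6.3), with a suitable Boolean partition of unity, equals $A^{-1}$;*
2. *every coarse space with $\kappa(M_{\mathcal S}^{-1}A)\le\kappa$ has dimension at least $c\,nr^2/H^2$.*

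*Proof.* We first work on the torus $\mathcal V=(\mathbb Z/\ell\mathbb Z)^2$. Let $(X_0v)_j=v_{j+1}-v_{j-1}$, and put $X=X_0\otimes I$ and $Y=I\otimes X_0$. The size of a set is now the larger of the cardinalities of its two coordinate projections. We claim that $(X,Y)$ is $(\ell/3,\,3,\,4\ell^2)$-exact. Condition 1 of Definition 4.2 is clear.

If $v\in\mathbb R^\ell$ has at most $\ell/3$ nonzeros, each cyclic progression of step two contains a zero of $v$. Telescoping gives $|v_j|\le\|X_0v\|_1$, and hence

$$\|v\|\le\ell\|X_0v\|. \tag{6.4}$$

Let $\operatorname{size}(a)\le\ell/3$, and let $S_1,S_2$ be the projections of its support. By (6.4), the restriction of $X_0$ to $\mathbb R^{S_1}$ has a left inverse $Q$, with range in $\mathbb R^{S_1}$ and $\|Q\|\le\ell$. Set $\phi=-(Q\otimes I)a_2$. This vector is supported in $S_1\times S_2$, and $\|\phi\|\le\ell\|a\|$. With $\zeta=\operatorname{div}a$ we have

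$$a_1-Y\phi=(Q\otimes I)\zeta,\qquad Y(a_2+X\phi)=\zeta-X(a_1-Y\phi).$$

The first identity gives $\|a_1-Y\phi\|\le\ell\|\zeta\|$. The vector $a_2+X\phi$ vanishes unless its second coordinate lies in $S_2$. The second identity and (6.4) thus give $\|a_2+X\phi\|\le\ell(1+2\ell)\|\zeta\|$. This proves the claim.

Put $q=\lfloor r/16\rfloor$ and $\ell=5000\lceil H/q\rceil$, so that $q\ell\le10^4H\le L$. Order each coordinate of the torus as $0,\ell-1,1,\ell-2,\dots$. Cyclic neighbors are then at most two places apart. Hence (4.1) and its inverse become matrices of range 8 on an $\ell\times\ell$ square.

Dilate this square by $q$. The range becomes $8q\le r/2$, and $q^2$ interleaved copies fill a square of side $q\ell$. Pack such squares into every plane parallel to the first two axes. Let $A$ be the direct sum of all these copies and of the identity on the remaining nodes. The number of copies is

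$$\nu=L^{d-2}q^2\lfloor L/(q\ell)\rfloor^2\ge\frac{L^d}{4\ell^2}\ge c\,\frac{nr^2}{H^2}.$$

Assign each node to a subdomain that contains all nodes within distance $r/2$ of it. Lemma 2.2 then gives statement 1.

A subdomain meets each copy in a set of size at most $2\lceil H/q\rceil\le(\ell/3)/3^6$, so Proposition 4.3 applies to each copy. Let $\mathcal W$ be the direct sum of the hidden subspaces of the copies. Since the copies are $A$-orthogonal, $\mathcal W$ is $\theta$-hidden from $\bigcup_iV_i$, with $\theta=O(\ell^4/t)$. Each copy contributes its constant vectors, so $\dim\mathcal W\ge\nu$. Choose $t$ so large that $1/(n\theta^2)>\kappa$. Lemma 2.3 gives statement 2. ∎

## 7. Conclusion

Local SPSD splittings were introduced as a tool for building coarse spaces. They also govern how additive Schwarz compares with other local preconditioners. When a complete splitting exists, as it does for matrices assembled from SPSD elements, additive Schwarz on enlarged subdomains matches every sparse plus low rank preconditioner. It loses a factor $k_c+1$ in the rank and a square in the condition number, and the square is unavoidable. When no such splitting exists, additive and multiplicative Schwarz may need almost the whole space as a coarse space, even though RAS solves the system in one step. On Cartesian decompositions, the worst-case loss against energy-norm contractions is of the order of the cross-point regions.

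The counterexamples are constructed algebraically. We do not know whether the same obstruction occurs in discretizations used in practice, or whether the factor $k_c+1$ in Theorem 3.3 is necessary.
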